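# What does it cost contrastive alignment to keep modality-specific information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal models are commonly pre-trained by aligning paired data, such as radar and optical images of one site, with a contrastive loss. What happens to information carried by only one modality is known for linear models, for discrete latent classes, and when the encoders can fit the data exactly. We answer the question for the cross-modal InfoNCE loss with unrestricted non-linear encoders, for any data distribution, latent dimension and temperature. First, for every batch size of at least three, every minimizer erases modality-specific information from the similarities. Then, we bound what near-minimizers retain. In the large-batch limit, if the loss is within $\Delta$ of optimal, this information changes retrieval by at most $\beta\sqrt{8\pi\Delta}$ nats, where $\beta$ is the inverse temperature. The critical exponent is exactly $1/2$ for every batch size of at least three. Finally, we show that a modality-specific target can remain linearly decodable at vanishing cost if and only if alignment has a latent dimension to spare.

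## 1 Introduction

Two sensors observing the same scene share some information, and each also measures things that the other cannot. Contrastive learning (CL) trains one encoder per modality so that paired observations can be matched in a common latent space [Oord et al., 2018; Radford et al., 2021]. Downstream tasks often need the unshared part as well.

Thoreau et al. [2025] asked whether alignment can preserve this part, and studied a linear model in which alignment is a regression. They left three problems open: treating the actual contrastive loss, treating non-linear encoders, and quantifying the loss of information.

The usual argument is that the optimal similarity is a log density ratio, which ignores modality-specific information. However, unit vectors of fixed dimension at a fixed temperature generally cannot represent this ratio. Nor can we average the specific information out, because the average leaves the unit sphere. Since CL rewards spread-out representations [Wang and Isola, 2020], one might even expect it to use specific information as a source of spread. We prove that, with cross-modal negatives, it never does. Our contributions are the following:

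- **Erasure.** At every minimizer, the similarities depend on each modality only through what it says about the other. No generative model or realizability assumption is needed, and the batch may be finite.
- **Price.** We bound the specific information in the similarities of any encoder by its suboptimality. The bounds are distribution-free, and we determine the critical exponent.
- **Linear probes.** We prove a zero–one law for near-optimal encoders. In the large-batch limit, keeping $r$ features independent of the shared information costs exactly as much as giving up $r$ latent dimensions.

Section 2 sets up the problem and Section 3 states the theorems. Section 4 shows on two examples that the exponent is optimal and that the choice of negatives matters. Sections 5 and 6 discuss earlier work and open problems.

## 2 Multimodal Representation Learning by Contrast

Let $(X_1,X_2)$ be a random pair with values in standard Borel spaces. An *encoder* is any measurable map into the unit sphere $\mathbb S\subset\mathbb R^K$. We write $f$ for the encoder of modality 1 and $g$ for that of modality 2. Everything stated for modality 1 holds symmetrically for modality 2.

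**Definition 1 (Shared statistic).** The shared statistic $S=S(X_1)$ is the conditional law of $X_2$ given $X_1$. A target $Y=Y(X_1)$ is *specific* to modality 1 if $\mathbb E[Y\mid S]=0$.

Thus $S$ is the minimal sufficient statistic of $X_1$ for $X_2$, and
$$X_1 \text{ and } X_2 \text{ are independent given } S. \tag{1}$$
We split an encoder into its shared part $\bar f=\mathbb E[f(X_1)\mid S]$ and its specific part $\xi=f-\bar f$.

**Definition 2 ($\sigma$-informativeness).** For a target $Y\in\mathbb R^r$ with identity covariance,
$$\sigma(f,Y)=1-\tfrac1r\min_{W,b}\mathbb E\,|Wf(X_1)+b-Y|^2 .$$

This is the population version, with an intercept, of the notion of Thoreau et al. [2025].

**Framework.** Fix an inverse temperature $\beta>0$ and a batch size $2\le N\le\infty$. Draw independent pairs $(X_1^{(j)},X_2^{(j)})$. The query is $G=g(X_2^{(1)})$ and the logits are $u_j=\beta\langle f(X_1^{(j)}),G\rangle$. Set
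$$\mathcal L_1(f,g)=\mathbb E\Big[-u_1+\log\frac1N\sum_{j=1}^Ne^{u_j}\Big],\qquad \mathcal L=\tfrac12(\mathcal L_1+\mathcal L_2),$$
where $\mathcal L_2$ exchanges the modalities. Up to the constant $\log N$, this is the expected CLIP loss. For $N=\infty$, the batch average is replaced by $\mathbb E[e^{u_2}\mid G]$. The same formulas apply to maps into the unit ball, such as $\bar f$. We measure suboptimality by
$$\Delta=\mathcal L(f,g)-\inf_{f'}\mathcal L(f',g)\quad\le\quad \mathcal E=\mathcal L(f,g)-\inf_{f',g'}\mathcal L(f',g').$$
A bound in terms of $\Delta$ covers both joint training and alignment to a frozen encoder $g$.

Mutual information is too sensitive a measure of what $f$ retains, since an arbitrarily small perturbation of $f$ can encode all of $X_1$. We measure instead the effect of $\xi$ on retrieval.

**Definition 3 (Leakage).** Let $q$ be the softmax of $(u_j)_j$, and let $\bar q$ be the same softmax with $\bar f$ in place of $f$. The leakage of $f$ is $J=\mathbb E\,\mathrm{KL}(\bar q\,\|\,q)$. For $N=\infty$, $q$ and $\bar q$ are the law of $X_1$ tilted by $e^{\beta\langle f,G\rangle}$ and by $e^{\beta\langle\bar f,G\rangle}$.

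Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$. Let
$$V=\mathbb E\langle\xi(X_1^{(2)}),G\rangle^2,\qquad V^+=\mathbb E\langle\xi(X_1^{(1)}),G\rangle^2$$
be the variances that $\xi$ contributes to negative and to positive similarities.

**Lemma 1.** *We have $J=\mathcal L_1(f,g)-\mathcal L_1(\bar f,g)\le2\big(\mathcal L(f,g)-\mathcal L(\bar f,g)\big)$, and*
$$c\,(V+V^+/N)\le J\le C\,(V+V^+/N).$$

*Proof.* See Appendix A.1. ∎

## 3 How Contrastive Alignment Erases Specific Information

We first describe minimizers, then near-minimizers, and then what a linear probe can read from the latter. Call $f$ a *local minimizer* if, for some $\varepsilon>0$, no modification of $f$ on a set of probability at most $\varepsilon$ lowers $\mathcal L(\cdot,g)$. Local minimizers in $L^2$ have this property.

**Theorem 1 (Erasure).** *Let $3\le N\le\infty$ and let $g$ be any encoder. Suppose that $\Delta=0$, or that the law of $X_1$ has no atoms and $f$ is a local minimizer. Then $J=0$, and $\xi(X_1)$ is almost surely orthogonal to the support of $g(X_2)$.*

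*If this support spans $\mathbb R^K$, then $f(X_1)$ is a function of $S$. In that case $I(f(X_1);Y\mid S)=0$ for every $Y$, and $\sigma(f,Y)=0$ for every specific target.*

*Proof.* Given $S$, the specific information acts as a random seed. We bias this seed in two opposite ways. Terms that involve one representation of modality 1 cancel, and the softmax denominator makes the average of the two losses strictly smaller. Appendix A.2 has the details. ∎

**Theorem 2 (Price of specific information).** *The following bounds hold for every data distribution and all encoders $f,g$.*

*(a) If $N=\infty$, then*
$$J\le\beta\sqrt{8\pi\Delta}.$$
*For finite $N$, $J\le C\sqrt{\Delta+1/N}$.*

*(b) If $K\ge2$, then for every $N$,*
$$J\le2\Delta+\frac{\beta^2}{K-1}.$$
*Moreover, $J\le4\beta^2/(K-1)$ whenever $f$ is a second-order stationary point.*

*(c) For each $0<\alpha<1/2$ there is $C_\alpha$, depending only on $\alpha$ and $\beta$, such that for every $N\ge3$,*
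$$J\le C_\alpha^K\,\Delta^\alpha .$$
*Moreover, $J\le C/\log(1/\Delta)$ for $0<\Delta\le1/2$, uniformly in $K$ and in $N\ge3$.*

Second-order stationarity means that, for every bounded field $h$ with $h(x)\perp f(x)$, the function $t\mapsto\mathcal L\big((f+th)/|f+th|,g\big)$ has zero first derivative and non-negative second derivative at $t=0$.

Bound (a) does not depend on the dimension. Bound (b) says that, beyond an allowance of $\beta^2/(K-1)$, each nat of leakage costs at least half a nat of loss. Proposition 1 below shows that no exponent above $1/2$ is possible.

*Proof.* Part (a) biases the seed with a random hyperplane. Part (b) replaces $\xi$ by isotropic noise. Part (c) is harder, because a finite batch adds an indefinite interaction between the positive and the negatives. It has four ingredients:

1. The second variation of the loss is a quadratic form whose kernel dominates the leakage on the diagonal.
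2. The higher variations are small relative to this diagonal, uniformly in $N$.
3. The kernel is exponentially close to kernels of finite rank.
4. A finite-rank kernel with a large diagonal is large on some bounded test function.

The first two are established in Appendix A.2, and the proof is completed in Appendix A.3. ∎

A linear probe can amplify a small $\xi$, so small leakage alone does not force a small $\sigma$. Call an encoder *$r$-flat* if its values lie in an affine subspace of codimension $r$. The cost of giving up one latent dimension is
$$\delta=\inf\{\mathcal E(f,g):\ f\text{ or }g\text{ is 1-flat}\}.$$

**Theorem 3 (Linear probes).** *Let $K\ge2$ and $N\ge3$. Let $Y_1,Y_2$ be bounded scalar targets of unit variance, specific to modalities 1 and 2 respectively. Write $\sigma_1=\sigma(f,Y_1)$ and $\sigma_2=\sigma(g,Y_2)$.*

*(i) If $\delta>0$, then $\sigma_1\le C\delta^{-8}J$ whenever $\mathcal E\le\delta/2$, and symmetrically for $\sigma_2$. Hence $\max(\sigma_1,\sigma_2)\to0$ as $\mathcal E\to0$.*

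*(ii) If $\delta=0$, there are pairs with $\mathcal E$ arbitrarily small and $\max(\sigma_1,\sigma_2)=1$.*

*(iii) Let $N=\infty$ and $1\le r<K$. Let $Y(X_1)\in\mathbb R^r$ be bounded and independent of $S$, with identity covariance. Then, for every $g$,*
$$\inf\{\mathcal L(f,g):\sigma(f,Y)=1\}=\inf\{\mathcal L(f,g):f\text{ is }r\text{-flat}\}.$$

*Proof.* See Appendix A.4. ∎

This also quantifies the trade-off between prediction and alignment. Let $N=\infty$ and $\delta>0$, and let $(f,g)$ minimize $(1-\sigma_1)+(1-\sigma_2)+\lambda\mathcal L$ with $\lambda\ge4/\delta$. Comparison with near-minimizers of $\mathcal L$ gives $\lambda\mathcal E\le\sigma_1+\sigma_2\le2$. Theorems 2(a) and 3(i) give $\sigma_1+\sigma_2\le C\delta^{-8}\sqrt{\mathcal E}$. Therefore
$$\sigma_1+\sigma_2\le C\delta^{-16}/\lambda .$$
Specific targets are lost as the alignment weight grows, even when they are directly supervised.

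## 4 Two controlled examples

### 4.1 Cloud cover: the exponent is optimal

Let $X_2$ be a land-cover class, uniform on $\{1,\dots,K+1\}$. With probability $1-p$, $X_1=X_2$. With probability $p$, independently of the class, $X_1$ is a cloud with a pattern $U$. The pattern is an independent uniform permutation of $\{1,\dots,K+1\}$. The statistic $S$ records the class or the presence of a cloud, and $U$ is specific information.

**Proposition 1.** *Fix any $K$, $\beta$ and $N$. There are $c',C'>0$ such that, for every $p\in(0,1)$, some pair of encoders has $J\ge c'p$ and $\mathcal E\le C'p^2$.*

The proof is in Appendix A.5. Together with Theorem 2(c), it shows that the critical exponent is $1/2$ for every $K$, $\beta$ and $N\ge3$, for $\mathcal E$ as well as for $\Delta$.

### 4.2 Within-modality negatives reverse the conclusion

Some losses also contrast a query with the other samples of its own modality [Chen et al., 2020; Mager et al., 2026]. For finite $N$, define $\mathcal L'$ like $\mathcal L$, with these $N-1$ candidates included in the average. Let $X_2$ be a uniform sign. Let $X_1=X_2$ with probability $1/2$. Otherwise, independently of $X_2$, let $X_1$ be one of two equally likely clouds $\circ_+,\circ_-$.

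**Proposition 2.** *For every $K$, every finite $N\ge2$ and every $\beta\le1/36$, every minimizer of $\mathcal L'$ has $|f(\circ_+)-f(\circ_-)|\ge1$.*

The proof is in Appendix A.6. The cloud pattern says nothing about $X_2$, yet $\mathcal L'$ forces the encoder to keep it. For $K=1$ it also enters the cross-modal similarities. Theorem 1 is therefore a property of cross-modal negatives, and does not follow from sufficiency alone.

## 5 Related work

Liang et al. [2023] derive the suboptimality of CL from the assumption $I(Z_1;Y\mid X_2)=0$ on the learned representation $Z_1$, and Dufumier et al. [2025] work under multi-view redundancy. Theorem 1 proves the former assumption when $S$ is also a function of $X_2$ and $g$ spans the latent space. Almudévar et al. [2025] argue that InfoNCE puts no constraint on specific information, and they detect such information with linear probes. Theorems 1 and 2 show that there is a constraint, and Theorem 3 says when probes can evade it.

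Identifiability theorems [von Kügelgen et al., 2021; Daunhawer et al., 2023; Vo et al., 2026] assume exactly shared factors and a matching latent dimension, and they replace the denominator by an entropy. Gui et al. [2025] assume that perfectly aligned encoders of maximal mutual information exist. Mikulasch and Zenke [2026] allow noisy shared factors within an exponential-family model. Oko et al. [2025] bound the *shared* information that a near-minimizer loses, by its distance to the best of all similarity functions. We bound the *specific* information that it keeps, by its distance to the best encoder of the same dimension and temperature.

The closest result without realizability that we know is due to Awasthi et al. [2022]. For one encoder and finitely many non-overlapping latent classes, they show that optimal representations are constant on classes. The treatment of atoms in Lemma 2 is their argument, and the rest of that lemma follows the idea of Dvoretzky et al. [1951]. Cai et al. [2026] observed that the large-batch multimodal energy lacks the convexity of the unimodal one, and related this to the modality gap. We also borrow hyperplane rounding [Goemans and Williamson, 1995; Alon and Naor, 2006] and the random tangent directions of Mei et al. [2017]. The optimality of the simplex, used in Appendix A.5, is familiar from neural collapse [Lu and Steinerberger, 2022].

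## 6 Limitations and perspectives

We have shown that cross-modal InfoNCE removes specific information from the similarities, and we have bounded the cost of keeping it. The results concern the population loss and the vectors on which it is computed. They do not constrain the layers before a projection head. For a trained network, $\Delta$ includes approximation, estimation and optimization errors, and the bounds weaken at low temperature. Theorem 1 does not cover $N=2$. We do not know whether a dimension-free power law holds at a fixed finite batch size, where our dimension-free rate is logarithmic. Finally, when dimensions are spare, our results do not say which specific features fill them. That question calls for an analysis of the architecture and the training dynamics.

## A Appendix

### A.1 Proof of Lemma 1, and removal of randomness

Let $N$ be finite and $\ell(u)=\log\sum_je^{u_j}$. Let $\bar u_j$ be the logits of $\bar f$, and put $d_j=u_j-\bar u_j$. Given $G$ and all the $S^{(j)}$, the $d_j$ are independent and centered. For $j=1$ this uses (1). With $q^t$ the softmax of $\bar u+td$, Taylor's formula gives
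$$\mathrm{KL}(\bar q\|q)=\ell(u)-\ell(\bar u)-\sum_j\bar q_jd_j=\int_0^1(1-t)\sum_{i<j}q_i^tq_j^t(d_i-d_j)^2\,dt .$$
Taking expectations in the first equality gives the formula for $J$. The two-sided bound follows from the second, since $e^{-2\beta}\le Nq_j^t\le e^{2\beta}$ and
$$\mathbb E\sum_{i<j}(d_i-d_j)^2=\beta^2(N-1)\big((N-1)V+V^+\big).$$
For $N=\infty$, replace batch averages by integrals against the law of $X_1$.

Finally, the integrand of $\mathcal L_2$ is convex in $f(X_1^{(1)})$, and this vector is independent of all the $X_2^{(j)}$ given $S^{(1)}$. Jensen's inequality gives $\mathcal L_2(f,g)\ge\mathcal L_2(\bar f,g)$. ∎

A *randomized encoder* is a Markov kernel $\kappa(dz\mid s)$ into $\mathbb S$. Its loss $\mathcal L(\kappa,g)$ is computed by drawing each representation independently from $\kappa(\cdot\mid S^{(j)})$. Let $\kappa_f$ be the law of $f(X_1)$ given $S$. By (1), $\mathcal L(f,g)=\mathcal L(\kappa_f,g)$. Every term of the loss is affine in $\kappa$, except the logarithm in $\mathcal L_1$. In particular, for $N=\infty$,
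$$\mathcal L(\kappa,g)=\text{affine}(\kappa)+\tfrac12\mathbb E\log H_\kappa(G),\qquad H_\kappa(w)=\mathbb E\int e^{\beta\langle z,w\rangle}\kappa(dz\mid S), \tag{2}$$
which is concave in $\kappa$.

**Lemma 2.** *For every randomized encoder $\kappa$ and every $t>0$, there is an encoder $F$ with $\mathcal L(F,g)\le\mathcal L(\kappa,g)+t$. Moreover, either of the following can be arranged.*

*(i) $F$ is a function of $S$, with values in any given closed set that carries $\kappa$.*

*(ii) $\mathbb P(F\ne f)\le2\varepsilon$, provided that $X_1$ has no atoms and $\kappa=(1-\varepsilon)\kappa_f+\varepsilon\kappa'$ for some kernel $\kappa'$ and $\varepsilon\in(0,1]$.*

*Proof.* (i) Write $\kappa(\cdot\mid s)$ as the law of $h(s,T)$ with $T$ uniform on $[0,1]$. Partition the space of $S$ into its atoms and finitely many other cells, each of probability at most $\rho$. Draw one independent seed $T$ per cell, and let $F(s)=h(s,T)$ with the seed of the cell of $s$. This is a random choice of a deterministic encoder. For $N=\infty$, concavity gives $\mathbb E\mathcal L(F,g)\le\mathcal L(\kappa,g)$.

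For finite $N$, the affine terms keep their expectations. Outside an event of probability at most $N^2\rho$, batch points that share a seed have the same value of $S$. Condition on $G$ and the $S^{(j)}$. A group of $m$ such points contributes $me^{u}$ to the denominator. Under $\kappa$ it contributes $\sum_{i\le m}e^{u_i}$, with $u_i$ independent copies of $u$. For every $A\ge0$,
$$\log\Big(A+\sum_{i\le m}e^{u_i}\Big)\ge\frac1m\sum_{i\le m}\log(A+me^{u_i}).$$
Applying this group by group gives $\mathbb E\mathcal L(F,g)\le\mathcal L(\kappa,g)+2\beta N^2\rho$. Take $\rho$ small and choose a realization no worse than the mean.

(ii) Partition the space of $X_1$ into cells of probability at most $\rho$. Select each cell independently with probability $\varepsilon$. On a selected cell, use $\kappa'$ with one seed, and elsewhere keep $f$. The same bound on $\mathbb E\mathcal L(F,g)$ holds. The selected mass has mean $\varepsilon$ and variance at most $\rho$, so it exceeds $2\varepsilon$ with probability at most $\rho/\varepsilon^2$. Since the loss is bounded, a suitable realization exists for small $\rho$. ∎

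### A.2 Proof of Theorem 1

We construct randomized encoders $\kappa_\varepsilon$, affine in $\varepsilon\in[-1,1]$, with $\kappa_0=\kappa_f$. Put
$$\Gamma(\varepsilon)=\mathcal L(f,g)-\tfrac12\mathcal L(\kappa_\varepsilon,g)-\tfrac12\mathcal L(\kappa_{-\varepsilon},g).$$
By Lemma 2,
$$\Gamma(\varepsilon)\le\Delta. \tag{3}$$

**Step 1 (infinite batch).** Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^K$, and set
$$a_\zeta=\tfrac12\big(\operatorname{sign}\langle\zeta,f\rangle-\mathbb E[\operatorname{sign}\langle\zeta,f\rangle\mid S,\zeta]\big).$$
For fixed $\zeta$, this is a function of $(S,f)$, bounded by 1 and centered given $S$. So $\kappa_\varepsilon=(1+\varepsilon a_\zeta)\kappa_f$ is a Markov kernel. With $d_\zeta=\int a_\zeta\,dq$, we have $H_{\kappa_\varepsilon}(G)=(1+\varepsilon d_\zeta)H_{\kappa_f}(G)$. By (2),
$$\Gamma(\varepsilon)=-\tfrac14\mathbb E_G\log(1-\varepsilon^2d_\zeta^2)\ge\tfrac14\varepsilon^2\,\mathbb E_G\,d_\zeta^2 .$$
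For a unit vector $z$, $\mathbb E[\zeta\operatorname{sign}\langle\zeta,z\rangle]=\sqrt{2/\pi}\,z$. Hence
$$\mathbb E_\zeta\big[d_\zeta\langle\zeta,G\rangle\big]=\frac1{\sqrt{2\pi}}\int\langle\xi,G\rangle\,dq .$$
By Jensen's inequality, $\beta\int\langle\xi,G\rangle dq\ge-\log\int e^{-\beta\langle\xi,G\rangle}dq$. The right side has expectation $\mathcal L_1(f,g)-\mathcal L_1(\bar f,g)=J$. As $\mathbb E\langle\zeta,G\rangle^2=1$, Cauchy–Schwarz yields $\mathbb E_{\zeta,G}\,d_\zeta^2\ge J^2/(2\pi\beta^2)$. For some value of $\zeta$, therefore,
$$\Gamma(\varepsilon)\ge\frac{\varepsilon^2J^2}{8\pi\beta^2}\qquad(|\varepsilon|\le1). \tag{4}$$

**Step 2 (finite batch: expansion).** Let $3\le N<\infty$. Let $\omega=(S,Z,Z')$, where $Z$ and $Z'$ are drawn independently from $\kappa_f(\cdot\mid S)$. Given a measurable $a(\omega)\in[-1,1]$, let $\kappa_\varepsilon$ output $Z$ with probability $(1+\varepsilon a(\omega))/2$, and $Z'$ otherwise.

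In a batch, $u_j=m_j+\tau_j\eta_j$ with
$$m_j=\tfrac\beta2\langle Z_j+Z_j',G\rangle,\qquad\eta_j=\tfrac\beta2\langle Z_j-Z_j',G\rangle .$$
Given $G$ and the $\omega_j$, the $\tau_j$ are independent signs with means $\varepsilon a(\omega_j)$. Expanding $\ell(u)$ as a multilinear polynomial in these signs gives
$$\mathbb E\,\ell(u)=\sum_{I\subset\{1,\dots,N\}}\varepsilon^{|I|}\,\mathbb E\Big[\hat\ell(I)\prod_{i\in I}a(\omega_i)\Big].$$
For $|I|=r\ge1$, the mixed derivative of $\ell$ in the variables of $I$ is $(-1)^{r-1}(r-1)!\prod_{i\in I}q_i$. The fundamental theorem of calculus then gives
$$\hat\ell(I)=(-1)^{r-1}(r-1)!\,\Big(\prod_{i\in I}\eta_i\Big)\operatorname{Av}_I\Big[\prod_{i\in I}q_i\Big]. \tag{5}$$
Here $\operatorname{Av}_I$ averages over independent $\tau_i$, uniform on $[-1,1]$ for $i\in I$ and uniform on $\{\pm1\}$ otherwise.

**Step 3 (the quadratic term).** By exchangeability of the negatives, the terms with $|I|=2$ sum to $-\varepsilon^2Q(a)$, where
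$$Q(a)=\mathbb E[a(\omega)a(\tilde\omega)k(\omega,\tilde\omega)],\qquad k=(N-1)k_{12}+\binom{N-1}2k_{23},$$
$$k_{ij}(\omega,\tilde\omega)=\mathbb E\big[\eta_i\eta_j\operatorname{Av}_{\{i,j\}}[q_iq_j]\ \big|\ \omega_i=\omega,\ \omega_j=\tilde\omega\big],$$
and $\tilde\omega$ is an independent copy of $\omega$. These kernels are defined everywhere, including on the diagonal, by integrating out the other variables. In $k_{12}$, $G$ follows its conditional law given $S^{(1)}$. In $k_{23}$, the pair $(\omega_1,G)$ follows its joint law.

For $\omega=(s,z,z')$, let $v(\omega)=\mathbb E\langle z-z',G\rangle^2$, and let $v^+(\omega)$ be the same expectation given $S^{(1)}=s$. Then $\mathbb Ev=2V$ and $\mathbb Ev^+=2V^+$. On the diagonal, $\eta_i=\eta_j$. Also, $e^{-4\beta}\le N^2q_iq_j\le e^{4\beta}$, and $\binom{N-1}2\ge N^2/9$ because $N\ge3$. Thus
$$|k|\le C,\qquad k(\omega,\omega)\ge c\,\big(v(\omega)+v^+(\omega)/N\big).$$
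With $R=\mathbb E\sqrt{k(\omega,\omega)}$, these bounds and Lemma 1 give
$$J\le C\,\mathbb Ek(\omega,\omega)\le CR,\qquad\mathbb E\sqrt v\le CR. \tag{6}$$

**Step 4 (higher terms).** A set $I$ of size $r\ge4$ contains two indices $i,j\neq1$. The variables $\omega_i,\omega_j,G$ are independent, so Cauchy–Schwarz in $G$ gives $\mathbb E|\eta_i\eta_j|\le C(\mathbb E\sqrt v)^2\le CR^2$. Every other factor $\eta_l$ is at most $\beta$ in absolute value. By (5) and $\binom Nr\le N^r/r!$,
$$\sum_{|I|=r}\mathbb E|\hat\ell(I)|\le C(\beta e^{2\beta})^rR^2 .$$
Odd terms cancel in $\Gamma$. Hence there is $\varepsilon_0>0$, depending only on $\beta$, such that
$$\Gamma(\varepsilon)\ge\tfrac12\varepsilon^2Q(a)-C\varepsilon^4R^2\qquad(0\le\varepsilon\le\varepsilon_0). \tag{7}$$

**Step 5 (conclusion).** Suppose $J>0$, and first let $N$ be finite. By (6), the set $\{k(\omega,\omega)>2t\}$ has positive probability for some $t>0$. The kernel $k(\omega,\tilde\omega)$ depends on $\tilde\omega$ only through its two vectors, and is Lipschitz in them uniformly in $\omega$. Intersect the set with a suitable cell of a fine finite partition of $\mathbb S^2$. This gives a set $A$ of positive probability with $k>t$ on $A\times A$, so $Q(\mathbf 1_A)>0$.

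By (7), or by (4) if $N=\infty$, we have $\Gamma(\varepsilon)>0$ for all small $\varepsilon>0$. By (3), $\Delta>0$. Moreover, one of the kernels $\kappa_{\pm\varepsilon}=(1-\varepsilon)\kappa_f+\varepsilon\kappa_{\pm1}$ has smaller loss than $f$. If $X_1$ has no atoms, Lemma 2(ii) shows that $f$ is not a local minimizer.

Under either hypothesis of the theorem, then, $J=0$. Lemma 1 gives $V=0$, which is the stated orthogonality. If the support of $G$ spans $\mathbb R^K$, then $f=\bar f$ almost surely, and the remaining claims follow. ∎

### A.3 Proof of Theorem 2

**Part (a).** For $N=\infty$, combine (3) and (4) at $\varepsilon=1$.

For finite $N$, let $M=N^{-1}\sum_je^{u_j}$ and $H=\mathbb E[e^{u_2}\mid G]$. Both lie in $[e^{-\beta},e^\beta]$. Given $G$, both $M-H$ and $(M-H)^2$ have expectations of order $1/N$. A second-order expansion of the logarithm shows that each $\mathcal L_i$ is within $C/N$ of its value at $N=\infty$, uniformly over maps into the unit ball. The same then holds for $J$ and $\Delta$, which gives the second bound.

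**Part (b).** Let $\kappa(\cdot\mid S)$ be the law of $\bar f+\sqrt{1-|\bar f|^2}\,\theta$, with $\theta$ uniform on the unit sphere of a hyperplane orthogonal to $\bar f$. For a unit vector $w$, we have the standard bound $\mathbb Ee^{t\langle\theta,w\rangle}\le e^{t^2/(2(K-1))}$. Moving the expectation over $\theta$ inside both logarithms gives
$$\mathcal L(\kappa,g)\le\mathcal L(\bar f,g)+\frac{\beta^2}{2(K-1)}.$$
By Lemmas 2 and 1, $\Delta\ge\mathcal L(f,g)-\mathcal L(\kappa,g)\ge J/2-\beta^2/(2(K-1))$.

Now let $f$ be second-order stationary. The loss $\mathcal L(\cdot,g)$ is smooth and convex on bounded $\mathbb R^K$-valued maps. Since $(f+th)/|f+th|=f+th-\frac12t^2|h|^2f+O(t^3)$, its derivatives at $f$ satisfy, for tangent $h$,
$$\mathrm D\mathcal L[h]=0,\qquad \mathrm D\mathcal L[\,|h|^2f\,]\le \mathrm D^2\mathcal L[h,h].$$
Note that $\langle\xi,f\rangle=1-\langle\bar f,f\rangle\in[0,2]$. For a standard Gaussian vector $\zeta$, take
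$$h=\sqrt{\langle\xi,f\rangle/(K-1)}\;\big(\zeta-\langle\zeta,f\rangle f\big).$$
Then $\mathbb E_\zeta|h|^2=\langle\xi,f\rangle$, and $\mathbb E_\zeta\langle h,w\rangle^2\le2/(K-1)$ for every unit $w$. The Hessian of $\ell$ is a variance under the softmax, so it is at most the second moment. Hence $\mathbb E_\zeta \mathrm D^2\mathcal L[h,h]\le2\beta^2/(K-1)$. By Lemma 1, convexity, and the fact that $\xi-\langle\xi,f\rangle f$ is tangent,
$$J/2\le\mathcal L(f,g)-\mathcal L(\bar f,g)\le \mathrm D\mathcal L[\xi]=\mathrm D\mathcal L[\langle\xi,f\rangle f]\le\frac{2\beta^2}{K-1}.$$

**Part (c).** Theorem 1 settles $\Delta=0$, and $J\le C$ settles $\Delta\ge1$. For $N=\infty$, the power bound follows from (a). So let $0<\Delta<1$ and $3\le N<\infty$. We keep the notation of Appendix A.2, and by (6) we may assume $R>0$.

**Step 1 (finite rank).** In $k_{ij}(\omega,\tilde\omega)$, write $\tilde\omega=(s,z,z')$ and fix every variable except $\tau_j$. Averaging $\eta_jq_iq_j$ over $\tau_j$ gives
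$$\frac1{2N^2}\int_{\beta\langle z',G\rangle}^{\beta\langle z,G\rangle}\varphi(u)\,du,\qquad\varphi(u)=\frac{N^2e^{u+u_i}}{(e^u+T)^2},\qquad T=\sum_{l\ne j}e^{u_l}\ge(N-1)e^{-\beta}.$$
The function $\varphi$ does not depend on $\tilde\omega$. On the rectangle $|\operatorname{Re}u|\le\beta+1$, $|\operatorname{Im}u|\le1$, we have $\operatorname{Re}e^u>0$. So $\varphi$ is analytic there and bounded by $C$.

We use Bernstein's theorem [Trefethen, 2013, Theorem 8.2]. If a function is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axis sum $\rho>1$, then its Chebyshev truncation of degree $d$ has error at most $2M\rho^{-d}/(\rho-1)$ on $[-1,1]$.

After rescaling to $[-\beta,\beta]$, replace $\varphi$ by its truncation of degree $D-1$, and integrate out the other variables. The factor $N^{-2}$ offsets the number of pairs. We obtain a kernel
$$k_D(\omega,\tilde\omega)=P_\omega(z)-P_\omega(z'),\qquad\sup|k-k_D|\le\gamma:=Ce^{-c_1D},$$
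where $c_1>0$ depends only on $\beta$. Here $P_\omega$ is a polynomial of degree at most $D$ on $\mathbb R^K$, with coefficients that are bounded measurable functions of $\omega$. Set
$$k^*(\omega,\tilde\omega)=\tfrac12k_D(\omega,\tilde\omega)+\tfrac12k_D(\tilde\omega,\omega)+\gamma .$$
This is a symmetric bilinear form in at most $n=2\binom{D+K}K$ bounded functions, and $k^*(\omega,\omega)\ge k(\omega,\omega)$.

**Step 2 (a bounded test function).** Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one [Lindenstrauss and Tzafriri, 1977]. Apply it to the span of these functions in $L^1$, and extend the functionals by Hahn–Banach. We get a basis $b=(b_i)$ and functions $a_i$ with
$$\mathbb E|b_i|=1,\qquad|a_i|\le1,\qquad\mathbb E[a_ib_j]=\mathbf 1_{i=j}.$$
For $\omega$ and $\tilde\omega$ outside a fixed null set, $k^*(\omega,\tilde\omega)=b(\omega)^\top Mb(\tilde\omega)$ with $M$ symmetric. Let $\mu$ be the top eigenvalue of $M$, with unit eigenvector $\theta$. Then $k(\omega,\omega)\le\mu|b(\omega)|^2$, so $\mu>0$ and
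$$R\le\sqrt\mu\,\sum_i\mathbb E|b_i|\le n\sqrt\mu .$$
The function $a=n^{-1/2}\sum_i\theta_ia_i$ is bounded by 1, and $\mathbb E[a(\omega)a(\tilde\omega)k^*(\omega,\tilde\omega)]=\mu/n$. Therefore
$$Q(a)\ge R^2/n^3-2\gamma .$$

**Step 3 (choice of parameters).** In (7), take $\varepsilon^2=c/n^3$ with $c$ small enough. By (3), $\Delta\ge\varepsilon^2\big(R^2/(4n^3)-\gamma\big)$. With (6), this gives
$$J^2\le Cn^6\big(\Delta+e^{-c_1D}\big).$$
Choose $D=\lceil\log(1/\Delta)/c_1\rceil$. For every $t>0$, the binomial theorem gives $\binom{D+K}K\le e^{tD}(1-e^{-t})^{-K}$. Hence
$$J\le Ce^{3t}(1-e^{-t})^{-3K}\,\Delta^{1/2-3t/c_1}.$$
The choice $t=c_1(1/2-\alpha)/3$ proves the power bound.

**Step 4 (uniformity in $K$).** Let $3\le N\le\infty$ and $B=\max(2,C_{1/4})$. If $K=1$ or $B^K\le\Delta^{-1/8}$, then $J\le B\Delta^{1/8}$. Otherwise $K\ge2$ and $K>\log(1/\Delta)/(8\log B)$, and we apply (b). In both cases $J\le C/\log(1/\Delta)$. ∎

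### A.4 Proof of Theorem 3

**Part (i).** Let $\lambda_f$ and $\lambda_g$ be the smallest eigenvalues of the covariance matrices of $f(X_1)$ and $g(X_2)$. Let $w$ be a unit eigenvector for $\lambda_f$, and put $t=\mathbb E\langle w,f\rangle$. Move $f(x)$ along a meridian through $\pm w$ to a point $f'(x)$ with $\langle w,f'(x)\rangle=t$. Then $f'$ is 1-flat. For $\theta,\theta'\in[0,\pi]$,
$$4\sin^2\tfrac{\theta-\theta'}2\le2\,|\cos\theta-\cos\theta'| .$$
So $|f-f'|^2\le2|\langle w,f\rangle-t|$, and $\mathbb E|f-f'|\le\sqrt2\,\lambda_f^{1/4}$. The bound on the softmax weights makes $\mathcal L(\cdot,g)$ $C$-Lipschitz in $L^1$. Hence $\delta\le\mathcal E+C\lambda_f^{1/4}$, which gives $\lambda_f\ge c\delta^4$. Likewise $\lambda_g\ge c\delta^4$.

Since $Y_1$ is specific, $\mathbb E[Y_1f]=\mathbb E[Y_1\xi]$. Also $V\ge\lambda_g\mathbb E|\xi|^2$. By the least-squares formula and Lemma 1,
$$\sigma_1\le\frac{|\mathbb E[Y_1\xi]|^2}{\lambda_f}\le\frac{V}{\lambda_f\lambda_g}\le C\delta^{-8}J .$$
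The convergence follows from Theorem 2(c).

**Part (ii).** Let $f$ be $r$-flat with $r<K$, and let $Y\in\mathbb R^r$ be a bounded target. In suitable orthonormal coordinates, $f(x)=\big(t,\sqrt{1-|t|^2}\,e(x)\big)$, with $t\in\mathbb R^r$ constant and $|e(x)|=1$. Replace $t$ in both places by $(1-\varepsilon)t+\varepsilon Y(x)/\sup|Y|$. The new encoders converge uniformly to $f$ as $\varepsilon\to0$, and $Y$ is an affine function of each of them. Apply this with $r=1$ to the flat encoder of a nearly optimal pair.

**Part (iii).** The construction above proves "$\le$". Conversely, suppose $Y=Wf(X_1)+b$ almost surely. Then $W$ has rank $r$. Let $\kappa^y$ be the law of $f(X_1)$ given $S$ and $Y=y$. Since $Y$ is independent of $S$, we have $\kappa_f=\int\kappa^y\,\mathbb P(Y\in dy)$. For almost every $y$, $\kappa^y$ is carried by the affine subspace $\{Wz+b=y\}$. By concavity of (2) and Lemma 2(i),
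$$\mathcal L(f,g)\ge\int\mathcal L(\kappa^y,g)\,\mathbb P(Y\in dy)\ge\inf\{\mathcal L(F,g):F\text{ is }r\text{-flat}\}.\qquad∎$$

### A.5 Proof of Proposition 1

In this proof, constants may also depend on $K$ and $N$. Let $m=K+1$, and let $\theta=(f_i,g_i)_{i\le m}$ collect the representations of the classes. Let $e_1,\dots,e_m\in\mathbb S$ form a regular simplex. Let $\theta^*$ be the configuration $f_i=g_i=e_i$, and let $\Theta^*$ be its orbit under the orthogonal group.

**Step 1 (no clouds).** We show that the loss $L_0$ at $p=0$ satisfies
$$L_0(\theta)\ge L_0(\theta^*)+c\operatorname{dist}(\theta,\Theta^*)^2. \tag{8}$$
At $p=0$, $\mathcal L_1$ is a function $\Phi(A)$ of the numbers $A_{ij}=\langle f_j-f_i,g_i\rangle$, $i\ne j$. It is invariant under relabeling and has positive partial derivatives. It is strongly convex on bounded sets: its Hessian is an expected softmax variance, and the softmax always includes the positive, whose shifted logit is fixed at 0.

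At $\theta^*$, all the $A_{ij}$ equal $A^*=-m/(m-1)$, so all the partial derivatives of $\Phi$ are equal there. With $\bar A$ the mean of the $A_{ij}$, we get
$$\Phi(A)-\Phi(A^*)\ge c_0(\bar A-A^*)+c\sum_{i\ne j}(A_{ij}-A^*)^2$$
for some $c_0>0$. If $\mu_f$ and $\mu_g$ are the means of the $f_i$ and of the $g_i$, direct expansion gives
$$\bar A-A^*=\frac m{2(m-1)}\Big(|\mu_f|^2+|\mu_g|^2+\frac1m\sum_i|f_i-\mu_f-g_i+\mu_g|^2\Big).$$
So $t^2:=\Phi(A)-\Phi(A^*)$ is non-negative, and $\mu_g$, $f_i-g_i$ and $A_{ij}-A^*$ are all $O(t)$. It follows that $\langle g_i,g_j\rangle=\langle e_i,e_j\rangle+O(t)$. The linear map $T$ with $Te_i=g_i-\mu_g$ therefore satisfies $T^\top T=I+O(t)$. By polar decomposition, $T$ is within $O(t)$ of an orthogonal map, so $\operatorname{dist}(\theta,\Theta^*)=O(t)$. The same argument applies to $\mathcal L_2$, which proves (8).

**Step 2 (rare clouds).** Let $\nu$ be the law of the representation of a cloud. Uniformly in $\theta$ and $\nu$,
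$$\mathcal L=L_0(\theta)+p\int M(\theta,z)\,\nu(dz)+O(p^2),$$
where $M$ is smooth and invariant under orthogonal maps and under relabeling. For finite $N$, this holds because a batch contains two or more clouds with probability $O(p^2)$. For $N=\infty$, expand the logarithm in (2).

Let $z^*$ minimize $M(\theta^*,\cdot)$ on $\mathbb S$, and let $d=\operatorname{dist}(\theta,\Theta^*)$. By (8), every pair of encoders satisfies
$$\mathcal L\ge L_0(\theta^*)+pM(\theta^*,z^*)+cd^2-Cpd-Cp^2\ge L_0(\theta^*)+pM(\theta^*,z^*)-O(p^2).$$

**Step 3 (a leaking encoder).** A permutation $U$ acts on $\mathbb R^K$ by the isometry that permutes the $e_i$. Use $\theta^*$ on the classes, and send the cloud with pattern $U$ to $Uz^*$. By invariance, $M(\theta^*,Uz^*)=M(\theta^*,z^*)$, so $\mathcal E=O(p^2)$. The action fixes no non-zero vector, so $\mathbb E[Uz^*]=0$. Since $\mathbb E[GG^\top]=I/K$, we get $V=p/K$. Lemma 1 gives $J\ge c'p$. ∎

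### A.6 Proof of Proposition 2

By Jensen's inequality and Hoeffding's lemma, the log-mean-exp of numbers in $[-\beta,\beta]$ exceeds their mean by an amount in $[0,\beta^2/2]$. Let $\mu_f=\mathbb Ef(X_1)$ and $\mu_g=\mathbb Eg(X_2)$. Computing the mean logit gives
$$0\le\mathcal L'+\beta\,\frac{2N-2}{2N-1}\,B\le\frac{\beta^2}2,\qquad B=\mathbb E\langle f(X_1)-\mu_f,\,g(X_2)-\mu_g\rangle-\tfrac14|\mu_f-\mu_g|^2 .$$
For a unit vector $e$, the encoders $f(\pm1)=f(\circ_\pm)=g(\pm1)=\pm e$ have $B=1/2$. Every minimizer therefore has $1/2-B\le3\beta/4$.

Write $f(\pm1)=b_f\pm a_f$, $g(\pm1)=b_g\pm a_g$ and $f(\circ_\pm)=b\pm a$. In each pair, the two squared norms sum to 1. The covariance term of $B$ equals $\frac12\langle a_f,a_g\rangle\le\frac14(|a_f|^2+|a_g|^2)$, so
$$\tfrac12-B\ge\tfrac14\big(|b_f|^2+|b_g|^2+|\mu_f-\mu_g|^2\big).$$
Since $b=2(\mu_f-\mu_g)+2b_g-b_f$, Cauchy–Schwarz gives $|b|^2\le36(1/2-B)\le27\beta\le3/4$. Hence $|f(\circ_+)-f(\circ_-)|=2\sqrt{1-|b|^2}\ge1$. ∎
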